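# Learning without plateaus below effective depth two

Claude

*Autonomous unpublished manuscript*

## Abstract

Along a single decoupled singular mode, fractional natural gradient descent makes a deep linear network behave like one of smaller *effective depth* $d_{\rm eff}$. We ask whether effective depth also controls the worst case, in which singular vectors rotate, singular values cross zero, and learning may start at the map of any saddle. We find a sharp threshold for networks whose conserved layer imbalance is nondegenerate, however small it is. If $d_{\rm eff}<2$, the excess loss of every least-squares problem is at most $Ct^{-2/p}$, where $p=2-2/d_{\rm eff}$. The constant is independent of the target, the initial map, the initialization scale and the hidden widths. This covers square-root natural gradient descent at every depth. If $d_{\rm eff}\ge2$, no such bound exists. We also show that nondegeneracy cannot be dropped: with one hidden layer and any correction weaker than the square root, an arbitrarily small indefinite imbalance produces arbitrarily long plateaus.

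## 1. Introduction

Gradient descent on a deep linear network spends long periods near saddles, and these plateaus lengthen without bound as the initialization shrinks (Saxe et al., 2013). Convergence guarantees deteriorate accordingly. Arora et al. (2018a) require the initial loss to lie below that of every rank-deficient map. The rates of Min et al. (2023) depend on the layer imbalance and the least singular value of the map, both of which vanish with the initialization scale. Natural gradient descent (NGD) avoids the difficulty by removing depth from the map dynamics altogether (Bernacchia et al., 2018; Kerekes et al., 2021), but its parameter speed is unbounded near saddles.

Huh (2020) proposed the intermediate rules $\sqrt[q]{\text{NGD}}$ and assigned them the effective depth $d_{\rm eff}=dq/(d+q-1)$. For whitened data and balanced weights aligned with the target, that paper reduces learning to a scalar equation whose solutions leave the origin in finite time when $d_{\rm eff}<2$. Sabanayagam & Lucey (2026) obtain similar laws for other optimizers, also under balance and alignment. Rhee et al. (2026) give non-rigorous arguments that Muon avoids plateaus in two-factor problems. Rigorous results without alignment are available for normalized gradient flow with nondegenerate saddles (Murray et al., 2017), and for Muon on symmetric matrix factorization from scaled orthogonal initialization (Ma et al., 2026).

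The scalar equation leaves open what happens when the modes interact. **Does an effective depth below two remove every plateau, so that a single decaying curve bounds the loss for all targets and all starting maps?** A lower bound on the instantaneous rate of descent cannot settle this, because that rate is arbitrarily small near a saddle. One has to show that it cannot stay small.

**Our contribution** We prove the following, with no alignment or whitening assumption.

1. Suppose $d_{\rm eff}<2$ and the imbalance is nondegenerate. For every smooth convex loss, a gradient of size $g$ cannot persist for time $g^{-p}$ without lowering the loss by order $g^2$ (Theorem 1).

2. For least squares, the excess loss is therefore $O(t^{-2/p})$, uniformly in the target, the initial map and the initialization scale. The exponent is optimal (Theorem 2).

3. For $d_{\rm eff}\ge2$, shrinking any initialization produces arbitrarily long plateaus (Theorem 3).

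4. Without nondegeneracy the uniform bound fails for every $q>1$. For $q>2$ it fails even for bounded, almost balanced networks with one hidden layer (Section 5).

## 2. Setup and notations

Let $d\ge2$ and $w_i\in\mathbb R^{n_i\times n_{i-1}}$. Write $w_{j:i}=w_j\cdots w_i$, with empty products equal to $I$. The input-output map is $W=w_{d:1}$. Unmarked norms and inner products are Frobenius.

**Loss** The loss $\ell(W)$ is convex, has finite infimum $\ell_*$, and has a 1-Lipschitz gradient $G=\nabla\ell(W)$. Any other Lipschitz constant can be absorbed by rescaling $\ell$ and time. For convergence rates we also assume

$$\|G\|^2\ge2\mu\,(\ell-\ell_*),\qquad 0<\mu\le1. \tag{1}$$

Every least-squares loss satisfies (1), including underdetermined regression, matrix sensing and matrix completion.

**Fractional correction** Define the operators

$$JX=\big(w_{d:i+1}^\top X\,w_{i-1:1}^\top\big)_{i=1}^d,\qquad H_+=JJ^\top,\qquad K=J^\top J.$$

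We use this $H_+$ for every loss, so it corrects the curvature due to the architecture and leaves that of $\ell$ alone. For $1<q\le\infty$, $\sqrt[q]{\text{NGD}}$ is the flow

$$\dot{\boldsymbol w}=-H_+^{-1/q}JG=-JK^{-1/q}G,\qquad \dot W=-K^\beta G,\qquad \beta=1-1/q, \tag{2}$$

with pseudo-inverses where needed. Put $p=2\beta(d-1)/d$. Then $d_{\rm eff}=2/(2-p)$, and for finite $q$,

$$d_{\rm eff}<2\iff p<1\iff(d-2)(q-2)<2.$$

In particular, $\sqrt{\text{NGD}}$ has $p=1-1/d<1$ at every depth.

**Standard facts** We use three published results.

- If $0\preceq A\preceq B$ and $0\le r\le1$, then $A^r\preceq B^r$ (Löwner–Heinz; Bhatia, 1997, Ch. V).
- For smooth $f$ and symmetric $A$, the derivative of $A\mapsto f(A)$ acts in an eigenbasis of $A$ by multiplying entry $(i,j)$ by the divided difference $f[\lambda_i,\lambda_j]$ (Daleckii–Krein; ibid.).
- For $\ell$ as above (Nesterov, 2004, Thm. 2.1.5),

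$$\tfrac12\|\nabla\ell(W')-\nabla\ell(W)\|^2\le\ell(W')-\ell(W)-\langle\nabla\ell(W),W'-W\rangle. \tag{3}$$

## 3. Parameter dynamics

### 3.1. Nondegenerate imbalance

The flow (2) conserves the imbalances $c_i=w_iw_i^\top-w_{i+1}^\top w_{i+1}$ (Huh, 2020, Thm. 1). When they are not all zero, we separate their size $\epsilon$ from their shape $\kappa$:

$$\epsilon^2=\max_i\|c_i\|_{\rm op},\qquad \kappa=\prod_{i=1}^{d-1}\frac{\max\{\lambda_{n_{i-1}}(c_i),0\}}{\epsilon^2}\in[0,1].$$

Here $\lambda_k$ is the $k$-th largest eigenvalue, taken to be $0$ if there is none. We call the imbalance *nondegenerate* if $\kappa>0$. This is an open condition, and $\kappa$ is unchanged when all weights are multiplied by a common factor. It holds in the following cases.

- **One hidden layer of width $n_1\ge n_0+n_2$.** Almost every initialization qualifies. Indeed, $c_1$ has $n_0$ positive eigenvalues whenever $[w_1,w_2^\top]$ has full column rank.
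- **Square orthogonal layers with strictly decreasing gains.** Equally spaced squared gains give $c_i=\epsilon^2I$ and $\kappa=1$.
- **Injective layers $w_1,\dots,w_{d-1}$, after rescaling.** Multiplying the layers by scalars with product one preserves $W$, and can make $\sigma_{\min}(w_i)>\|w_{i+1}\|_{\rm op}$ for all $i<d$. Weyl's inequality then gives $\kappa>0$.

Nondegeneracy does not restrict the map. For any $\epsilon>0$, every square $W$ has a factorization with $c_i=\epsilon^2I$. To obtain it, write each singular value as $\prod_i(x+(d-i)\epsilon^2)^{1/2}$ with $x\ge0$.

The use of imbalance to keep $K$ invertible follows Min et al. (2023).

**Lemma 1.** *If $\kappa>0$, then (2) has a unique solution for all $t\ge0$, and along it*

$$\|c_i\|_{\rm op}\le\epsilon^2\ \text{ for all } i,\qquad K\succeq\kappa\,\epsilon^{2d-2}I. \tag{H}$$

*Proof.* Since $w_iw_i^\top\succeq c_i$, we have $w_i^\top w_i\succeq\lambda_{n_{i-1}}(c_i)I$ for $i<d$. Hence $\langle X,KX\rangle\ge\|Xw_{d-1:1}^\top\|^2\ge\kappa\epsilon^{2d-2}\|X\|^2$. The vector field is locally Lipschitz where $K\succ0$. Moreover,

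$$\|\dot{\boldsymbol w}\|^2=\langle G,K^{\beta-1/q}G\rangle\le(\kappa\epsilon^{2d-2})^{-1/q}\,(-\dot\ell).$$

The right side is integrable in time, which rules out blow-up. □

From here on we use only (H), for some $\epsilon>0$ and $\kappa\in(0,1]$. Exactly balanced networks are therefore covered on any compact time interval where $K\succ0$: take $\kappa=1$ and $\epsilon$ small enough.

We write $A\lesssim B$ for $A\le CB$, in the Löwner order for operators, where **$C$ depends only on $d,q,n_0,n_d,\kappa$**. We write $\asymp$ for the two-sided relation. In particular, no constant depends on $\epsilon$.

### 3.2. Structure of the corrected kernel

Let $(u_a)$ and $(v_b)$ be complete left and right singular bases of $W$, with the singular values $\sigma_a$ padded by zeros. Put $s_a=(\sigma_a^{2/d}+d\epsilon^2)^{1/2}$. For a pair $\alpha=(a,b)$, define

$$e_\alpha=u_av_b^\top,\qquad \sigma_\alpha=\max(\sigma_a,\sigma_b),\qquad s_\alpha=\max(s_a,s_b),\qquad k_\alpha=\sum_{j=0}^{d-1}s_a^{2(d-1-j)}s_b^{2j}.$$

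Let $S=\operatorname{diag}(s_\alpha)$ in the orthonormal basis $(e_\alpha)$. For exactly balanced weights and $\epsilon=0$, one has $K=\operatorname{diag}(k_\alpha)$ (Arora et al., 2018b). We need a perturbed version that stays accurate when the singular values have very different sizes.

**Lemma 2.** *Under (H), $K\asymp S^{2d-2}$ and $K^\beta\asymp S^{pd}$. The upper bounds need only $\|c_i\|_{\rm op}\le\epsilon^2$. If also $p<1$, put $\gamma=\min\{1,d(1-p)\}$. Then, whenever $s_\alpha\le s_{\alpha'}$,*

$$\big|(K^\beta)_{\alpha\alpha'}-k_\alpha^\beta\,\delta_{\alpha\alpha'}\big|\lesssim s_\alpha^{pd}\,(\epsilon/s_{\alpha'})^\gamma. \tag{4}$$

The proof is in S.I.1. In (4), the coupling between two modes is bounded by the rate of the *slower* one. This prevents a small residual in a fast mode from holding a slow mode near a saddle.

## 4. Map dynamics

### 4.1. Coordinates in which learning does not slow down

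For $0<\zeta<1$ and $\tau>0$, define the smooth map

$$F_{\zeta,\tau}(W)=W\,(W^\top W+\tau^2I)^{-\zeta/2}.$$

As shown in S.I.2, its derivative satisfies

$$\|DF_{\zeta,\tau}(W)X\|^2\le4\sum_\alpha(\sigma_\alpha^2+\tau^2)^{-\zeta}X_\alpha^2. \tag{5}$$

**Lemma 3.** *Let $p<1$. There is $R\ge2$, depending only on $d,q,n_0,n_d,\kappa$, with the following property. Under (H), for $\tau=(R^2\epsilon)^d$, the operator $\mathcal A=DF_{p,\tau}(W)\,K^\beta$ satisfies*

$$\|\mathcal AX\|\lesssim\|X\|,\qquad\langle X,\mathcal AX\rangle\gtrsim\|X\|^2\qquad\text{for all }X.$$

The proof is in S.I.2. Along the flow,

$$\frac{d}{dt}F_{p,\tau}(W)=-\mathcal AG. \tag{6}$$

Thus $F_{p,\tau}(W)$ moves against the gradient at a speed comparable to $\|G\|$, even when $W$ barely moves.

The map $F_{p,\tau}$ is the gradient of a smoothed Schatten potential of exponent $2/d_{\rm eff}$. Spectral mirror maps appear in matrix sensing (Wu & Rebeschini, 2021), and an exact mirror flow would have $\mathcal A=I$. The two inequalities in Lemma 3 are enough for our purpose.

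### 4.2. Effective depth below two ($p<1$)

**Theorem 1.** *Let $p<1$, $g>0$, and assume (H). If $\|G\|\ge g$ throughout a time interval of length $g^{-p}$, then the decrease $\delta$ of the loss over that interval satisfies $\delta\gtrsim g^2$.*

*Proof.* Let $T=g^{-p}$ and $h=(T\delta)^{1/(2-p)}>0$. The rate of descent is

$$\mathcal D=-\dot\ell=\langle G,K^\beta G\rangle=\langle\dot W,K^{-\beta}\dot W\rangle.$$

Choose a time in the interval at which $\mathcal D=\delta/T$, and mark quantities at that time by the subscript $0$. Take $\tau$ from Lemma 3, so that $(\sigma_a^2+\tau^2)^{1/2}\asymp s_a^d$. Lemma 2 gives

$$\sum_\alpha(\sigma_\alpha^2+\tau^2)^{-p/2}\,\dot W_\alpha^2\lesssim\mathcal D. \tag{7}$$

*Step 1: the kernel cannot grow much.* Let $Z=F_{p/2,\tau}(W)$. By (5) and (7), $\|\dot Z\|^2\lesssim\mathcal D$. Hence $\|Z_t-Z_0\|^2\lesssim T\delta=h^{2-p}$ on the interval.

Put $r=p/(2-p)<1$. The singular values $z_a$ of $Z$ satisfy $(z_a^2+\tau^{2-p})^r\asymp s_a^{pd}$. By Lemma 2,

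$$\langle X,K^\beta X\rangle\asymp\big\langle X,\ (ZZ^\top+\tau^{2-p}I)^rX+X(Z^\top Z+\tau^{2-p}I)^r\big\rangle.$$

We have $Z_tZ_t^\top\preceq2Z_0Z_0^\top+2\|Z_t-Z_0\|^2I$, and likewise for $Z^\top Z$. Löwner–Heinz and the inequality $(x+y)^r\le x^r+y^r$ therefore give

$$K_t^\beta\lesssim K_0^\beta+h^pI.$$

*Step 2: the gradient cannot change much.* By Cauchy–Schwarz and Step 1, with the integral taken over the whole interval,

$$|\langle G_0,W_t-W_0\rangle|\le\Big(\delta\int\langle G_0,K_u^\beta G_0\rangle\,du\Big)^{1/2}\lesssim\big(\delta^2+T\delta h^p\|G_0\|^2\big)^{1/2}\le\delta+h\|G_0\|.$$

Since $|\ell(W_t)-\ell(W_0)|\le\delta$, inequality (3) yields

$$\|G_t-G_0\|^2\lesssim\delta+h\|G_0\|. \tag{8}$$

*Step 3: $F_{p,\tau}(W)$ cannot move far.* Let $\tau'=\max(\tau,h)$. By (5) and (7), $\|\frac d{dt}F_{p,\tau'}(W)\|^2\lesssim h^{-p}\mathcal D$. So $F_{p,\tau'}(W)$ moves a distance $\lesssim(Th^{-p}\delta)^{1/2}=h^{1-p}$.

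If $\tau'=h>\tau$, then for every $\sigma>0$,

$$0\le\sigma(\sigma^2+\tau^2)^{-p/2}-\sigma(\sigma^2+h^2)^{-p/2}\le\sigma^{1-p}\min(1,h^2/\sigma^2)\le h^{1-p}.$$

In both cases, therefore, $F_{p,\tau}(W)$ moves a distance $\lesssim h^{1-p}$.

*Step 4: comparison.* Integrate (6) over the interval, pair it with $G_0$, and write $G_t=G_0+(G_t-G_0)$. Lemma 3, (8) and Step 3 give

$$T\|G_0\|^2\lesssim h^{1-p}\|G_0\|+T\|G_0\|\big(\delta+h\|G_0\|\big)^{1/2}.$$

Divide by $T\|G_0\|$ and note that $\delta=h\cdot h^{1-p}/T$. Young's inequality then gives $\|G_0\|\lesssim h+h^{1-p}/T$. Since $\|G_0\|\ge g$ and $T=g^{-p}$,

$$1\lesssim h/g+(h/g)^{1-p}.$$

Hence $h\gtrsim g$, and $\delta=h^{2-p}g^p\gtrsim g^2$. □

Up to a constant, the deep network achieves in time $g^{-p}$ the decrease that one full gradient step guarantees for the shallow model.

**Theorem 2.** *Let $d_{\rm eff}<2$, let the initial imbalance be nondegenerate, and assume (1). Then for all $t>0$,*

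$$\boxed{\ \ell(W_t)-\ell_*\le\frac{C}{\mu}\,(\mu t)^{-2/p},\qquad C=C(d,q,n_0,n_d,\kappa).\ } \tag{9}$$

*The exponent $2/p$ cannot be increased.*

*Proof.* The loss is nonincreasing. While the excess loss lies in $[E,2E]$, (1) gives $\|G\|\ge\sqrt{2\mu E}$. By Theorem 1, each interval of length $(2\mu E)^{-p/2}$ in this phase lowers the loss by $\gtrsim\mu E$. The phase therefore lasts for a time $\lesssim\mu^{-1}(\mu E)^{-p/2}$.

Now let $E>0$ be the excess loss at time $t$. Sum over the phases $[2^jE,2^{j+1}E]$ for $j\ge0$. The series is geometric, so $t\lesssim\mu^{-1}(\mu E)^{-p/2}$ whatever the initial loss. This is (9).

For optimality, take a scalar network and $\ell=W^2/2$. Balanced positive weights give $\dot W=-d^\beta W^{1+p}$, so $W_t=(W_0^{-p}+p\,d^\beta t)^{-1/p}$. On each finite time interval, this trajectory is a limit of trajectories with $c_i=\epsilon^2\to0$, all of which have $\kappa=1$. □

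**Whitened data** For $\ell=\frac12\|W-W_*\|^2$, Theorem 2 reads

$$\|W_t-W_*\|\lesssim t^{-1/p}\qquad\text{for every }W_0\text{ and }W_*.$$

For $\sqrt{\text{NGD}}$ the rate is $t^{-d/(d-1)}$.

Suppose $W_*$ has full rank, with least singular value $\sigma_*$. After a time $\lesssim\sigma_*^{-p}$ the error is below $\sigma_*/2$. From then on Lemma 2 gives $K^\beta\gtrsim\sigma_*^pI$, so the error decays exponentially at a rate $\gtrsim\sigma_*^p$. The time scale $\sigma_*^{-p}$, which Huh (2020) found for an aligned mode, thus bounds the learning time of the whole network from any starting map.

### 4.3. Effective depth at least two ($p\ge1$)

**Theorem 3.** *Let $d_{\rm eff}\ge2$. Fix any weights $\boldsymbol w^0$ and any loss level below $\ell(0)$. As $\rho\to0$, the time needed to reach that level from $\rho\boldsymbol w^0$ is at least of order $\log(1/\rho)$ if $p=1$, and at least of order $\rho^{-d(p-1)}$ if $p>1$.*

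*Proof.* Constants in this proof may depend on $\boldsymbol w^0$ and $\ell$. The imbalances are $O(\rho^2)$. Put $y=\|W\|+\rho^d$. The upper bound in Lemma 2 gives $\|K^\beta\|_{\rm op}\le Cy^p$, so $\dot y\le Cy^p$ while $\|W\|\le1$. Initially $y=O(\rho^d)$, and reaching the given level requires $y$ to exceed a fixed positive number. Integrating $dy/y^p$ gives the claim. □

Rescaling does not change $\kappa$. For nondegenerate networks, Theorems 2 and 3 therefore show that a convergence bound independent of the initialization scale exists **if and only if $d_{\rm eff}<2$**.

## 5. Effect of degenerate imbalance

Since (9) does not depend on the size of the imbalance, one might expect its shape to be irrelevant too. Two examples show otherwise. Both use whitened least squares and keep $K$ invertible throughout the plateau.

**Large weights** Let $q>1$ and $d\ge2$. Take two inputs, with all other layers of width one. Then $W=mv^\top$, where $w_1=v^\top$ and $m=w_{d:2}$. Start from $v=(M,0)$ and $w_2=\dots=w_d=M^{-1/(d-1)}$, with $M$ large and target $(1,\frac12)$.

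Monotonicity of the loss gives $\|G\|\le\frac12$, and hence $\frac12\le\|W\|\le2$. Conservation of $c_1$ gives $\|v\|^2\ge M^2-1$. The direction orthogonal to $v$ is an eigenvector of $K$ with eigenvalue $m^2$. So $v$ turns at angular speed at most

$$|m|^{1-2/q}\,\|G\|/\|v\|=O(M^{-2\beta}).$$

The loss thus stays bounded away from zero for a time of order at least $M^{2\beta}$.

**Almost balanced weights** With one hidden layer, $d_{\rm eff}<2$ for every finite $q$. Even so, plateaus occur at bounded weights as soon as $q>2$.

**Theorem 4.** *Let $d=2$, $n_0=n_1=n_2=2$, $2<q<\infty$, and $\ell=\frac12\|W-\operatorname{diag}(1,-1)\|^2$. For all $T,\eta>0$, there is a nonempty open set of initializations with $\|w_i\|_{\rm op}<2$ and $\|c_1\|_{\rm op}<\eta$ for which $K\succ0$ and $\ell>\frac14$ throughout $[0,T]$.*

The proof is in S.I.3. The construction has an imbalance with eigenvalues $\epsilon^2$ and $-\epsilon^2$. If both eigenvalues were $\epsilon^2$, Theorem 2 would bound the plateau by a constant depending only on $q$.

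## 6. Discussion

**Effective depth** The threshold $d_{\rm eff}=2$ was visible in the escape of one aligned mode from the origin. For nondegenerate networks it governs every saddle of every least-squares problem. The reason is estimate (4), which limits how strongly fast modes can act on slow ones when $p<1$.

**Size and shape of the imbalance** Under gradient flow, imbalance guarantees a rate that vanishes with its size. Below effective depth two, the guarantee depends only on its shape. An arbitrarily small nondegenerate imbalance is enough to carry singular values through zero in bounded time.

**Limitations** Our results concern continuous time and linear networks, and we have not optimized the constants. Nondegeneracy is sufficient, but we do not claim that each degenerate network has a plateau. In particular, deep Gaussian initializations with equal gains are not covered in general. We also leave open whether rules with $q\le2$ admit a uniform bound over all bounded trajectories along which $K$ is invertible. Theorem 4 shows that such a bound cannot extend to $q>2$ with one hidden layer.

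## Supplemental Materials

### S.I.1. Kernel estimates: proof of Lemma 2

For $0\le j\le d$, propagate the singular vectors through $j$ layers:

$$x_b^j=w_{j:1}v_b,\qquad y_a^j=w_{d:d-j+1}^\top u_a.$$

The transposed network has imbalances $-c_{d-i}$. Every estimate below for $x$ therefore holds for $y$ as well.

**Norms** We claim that

$$\|x_b^j\|\le s_b^j. \tag{S.1}$$

Drop the index $b$ and put $r_i=\|x^i\|^2/\|x^{i-1}\|^2$. Suppose $1\le i<d$ and $x^i\ne0$. Then $\|w_i^\top x^i\|\,\|x^{i-1}\|\ge\langle x^i,w_ix^{i-1}\rangle=\|x^i\|^2$. Since $\|x^{i+1}\|^2=\|w_i^\top x^i\|^2-\langle x^i,c_ix^i\rangle$, it follows that

$$r_{i+1}\ge r_i-\epsilon^2.$$

If $\|x^j\|>s^j$, then $r_k>s^2$ for some $k\le j$. By induction, all later ratios are defined and exceed $s^2-d\epsilon^2=\sigma^{2/d}$. This gives $\sigma^2=\|x^d\|^2=\|x^j\|^2\prod_{i>j}r_i>\sigma^2$, a contradiction.

**Angles** Put $\hat x_b=x_b^j/s_b^j$, so that $\|\hat x_b\|\le1$. We claim that for all $b,b'$,

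$$|\langle\hat x_b,\hat x_{b'}\rangle-\delta_{bb'}|\le d\epsilon/s_{b'}. \tag{S.2}$$

Write $s=s_{b'}$ and $\sigma=\sigma_{b'}$. If $\sigma=0$, the right side is $\sqrt d$ and the claim is immediate. Otherwise let $\hat y=y_{b'}^{d-j}/s^{d-j}$, which has norm at most one. Since $\langle x_b^j,y_{b'}^{d-j}\rangle=u_{b'}^\top Wv_b$, the vector $\hat y$ is orthogonal to $\hat x_b$ for $b\neq b'$. Also,

$$\langle\hat x_{b'},\hat y\rangle=\sigma/s^d=(1-d\epsilon^2/s^2)^{d/2}\ge1-d^2\epsilon^2/(2s^2).$$

Thus $\|\hat x_{b'}-\hat y\|\le d\epsilon/s$, which proves (S.2) for $b\ne b'$. For $b=b'$,

$$0\le1-\|\hat x_{b'}\|^2\le1-\sigma^2/s^{2d}\le\min(1,d^2\epsilon^2/s^2)\le d\epsilon/s.$$

**The kernel** By definition,

$$K_{\alpha\alpha'}=\sum_{j=0}^{d-1}\langle y_a^{d-1-j},y_{a'}^{d-1-j}\rangle\,\langle x_b^j,x_{b'}^j\rangle.$$

By (S.1), $|K_{\alpha\alpha'}|\le d\,(s_\alpha s_{\alpha'})^{d-1}$. Hence $K\lesssim S^{2d-2}$.

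The factor $\langle x_b^j,x_{b'}^j\rangle$ equals $s_b^{2j}\delta_{bb'}$ when $j=0$. For $j\ge1$, (S.2) shows that the two differ by at most $d\epsilon\,s_\alpha^js_{\alpha'}^{j-1}$. Together with the same estimate for $y$, this gives

$$|K_{\alpha\alpha'}-k_\alpha\delta_{\alpha\alpha'}|\le2d^2\epsilon\,s_\alpha^{d-1}s_{\alpha'}^{d-2}\qquad\text{for all }\alpha,\alpha'. \tag{S.3}$$

Note that $s_\alpha^{2d-2}\le k_\alpha\le d\,s_\alpha^{2d-2}$. By (S.3) and Young's inequality,

$$\langle X,KX\rangle\ge\tfrac12\|S^{d-1}X\|^2-C\epsilon^2\|S^{d-2}X\|^2\ge\tfrac14\|S^{d-1}X\|^2-C'\epsilon^{2d-2}\|X\|^2.$$

By (H), the subtracted term is at most $C'\kappa^{-1}\langle X,KX\rangle$. So $K\asymp S^{2d-2}$. Since $(2d-2)\beta=pd$, Löwner–Heinz gives $K^\beta\asymp S^{pd}$.

**The fractional power** Let $k=k_{\alpha'}$ and $\xi=(K-k)e_{\alpha'}$. By (S.3),

$$\|K^{-1/2}\xi\|\lesssim\|S^{1-d}\xi\|\lesssim\epsilon\,s_{\alpha'}^{d-2}.$$

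By concavity, $f(x)=(x^\beta-k^\beta)/(x-k)$ satisfies $0\le f\le k^{\beta-1}$ on $[0,\infty)$. Since $(K^\beta-k^\beta)e_{\alpha'}=f(K)\xi$, the left side of (4) is at most

$$\|K^{1/2}e_\alpha\|\;k^{\beta-1}\,\|K^{-1/2}\xi\|\lesssim\epsilon\,s_\alpha^{d-1}s_{\alpha'}^{-d(1-p)}=s_\alpha^{pd}\cdot\frac{\epsilon}{s_\alpha}\Big(\frac{s_\alpha}{s_{\alpha'}}\Big)^{d(1-p)}.$$

Both ratios are at most one. Lowering their exponents to $\gamma$ gives (4). □

### S.I.2. Change of coordinates: proof of (5) and Lemma 3

**The derivative** The map $F_{\zeta,\tau}$ applies the odd function $f(x)=x(x^2+\tau^2)^{-\zeta/2}$ to the singular values. For $a<b\le\min(n_0,n_d)$, replace the basis vectors $e_{ab},e_{ba}$ by $(e_{ab}\pm e_{ba})/\sqrt2$, and keep the other basis vectors. The numbers $\sigma_\alpha,s_\alpha,k_\alpha$ are symmetric in $a,b$. Lemma 2 therefore remains valid in the new basis, which we still index by $\alpha$.

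Apply the Daleckii–Krein formula to $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. It shows that $DF_{\zeta,\tau}$ is diagonal in the new basis, with eigenvalues $\Phi_\alpha=f[\sigma_\alpha,x_\alpha]$ for some $|x_\alpha|\le\sigma_\alpha$. We have

$$f'(x)=(x^2+\tau^2)^{-\zeta/2}\Big(1-\frac{\zeta x^2}{x^2+\tau^2}\Big),$$

and $f(x)/x$ decreases for $x>0$. The second fact gives $f[\sigma,x]\le f(\sigma)/\sigma$ for $0\le x\le\sigma$. For $-\sigma\le x<0$, monotonicity and oddness of $f$ give $f[\sigma,x]\le2f(\sigma)/\sigma$. Since a divided difference is an average of $f'$, we obtain

$$1-\zeta\le\Phi_\alpha(\sigma_\alpha^2+\tau^2)^{\zeta/2}\le2,\qquad 1-2\sigma_\alpha^2/\tau^2\le\tau^\zeta\Phi_\alpha\le1. \tag{S.4}$$

This proves (5).

**Boundedness** Now let $\zeta=p$ and $\tau=(R^2\epsilon)^d$ with $R\ge2$. Until $R$ is fixed, all constants are independent of it. Since $\sigma_\alpha+\tau\asymp s_\alpha^d+\tau$,

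$$\Phi_\alpha\asymp(s_\alpha^d+\tau)^{-p},\qquad m_\alpha:=\Phi_\alpha s_\alpha^{pd}\asymp\min(1,s_\alpha^d/\tau)^p.$$

By (4), $|\mathcal A_{\alpha\alpha'}|=\Phi_\alpha|(K^\beta)_{\alpha\alpha'}|\lesssim m_\alpha\lesssim1$ for all $\alpha,\alpha'$. So $\mathcal A$ is bounded.

**Positivity** With $\Phi=\operatorname{diag}(\Phi_\alpha)$, the symmetric part of $\mathcal A$ is $\Phi^{1/2}K^\beta\Phi^{1/2}+\mathcal E$, where

$$\mathcal E_{\alpha\alpha'}=\tfrac12\big(\Phi_\alpha^{1/2}-\Phi_{\alpha'}^{1/2}\big)^2(K^\beta)_{\alpha\alpha'}.$$

By Lemma 2, the first term is $\gtrsim\operatorname{diag}(m_\alpha)$. The diagonal of $\mathcal E$ vanishes. Take $\alpha\ne\alpha'$ with $s_\alpha\le s_{\alpha'}$, so that $\Phi_{\alpha'}\lesssim\Phi_\alpha$ and $m_\alpha\lesssim m_{\alpha'}$. There are two cases.

- If $s_{\alpha'}\ge R\epsilon$, then (4) gives $|\mathcal E_{\alpha\alpha'}|\lesssim R^{-\gamma}m_\alpha$.
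- If $s_{\alpha'}<R\epsilon$, then $\sigma_\alpha,\sigma_{\alpha'}\le R^{-d}\tau$. By (S.4), both $\Phi_\alpha$ and $\Phi_{\alpha'}$ lie in $\tau^{-p}[1-2R^{-2d},1]$. With (4), this gives $|\mathcal E_{\alpha\alpha'}|\lesssim R^{-2d}m_\alpha$.

In both cases $|\mathcal E_{\alpha\alpha'}|\lesssim R^{-\gamma}\sqrt{m_\alpha m_{\alpha'}}$. Fix $R$ large enough that $\mathcal E$ is absorbed by half of the first term. Then

$$\langle X,\mathcal AX\rangle\gtrsim\sum_\alpha m_\alpha X_\alpha^2\gtrsim R^{-2pd}\|X\|^2.\qquad\square$$

### S.I.3. A plateau near balance: proof of Theorem 4

**Reduction** Let $P=\operatorname{diag}(1,-1)$ and consider weights with $w_2=w_1^\top P$. For these, $G=w_1^\top Pw_1-P$ and $KX=w_1^\top w_1X+Xw_1^\top w_1$. Hence $\Lambda=K^{-1/q}G$ is symmetric. The flow therefore preserves the relation $w_2=w_1^\top P$, and reduces to $\dot w_1=-Pw_1\Lambda$.

Write $w_1=Q_{-\omega/2}\operatorname{diag}(a,b)\,Q_\theta^\top$, where $Q_\theta$ is rotation by $\theta$ and $a>b>0$. In the frame $Q_\theta$,

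$$\Lambda_{11}=\frac{a^2\cos\omega-\cos2\theta}{(2a^2)^{1/q}},\qquad\Lambda_{12}=\frac{ab\sin\omega+\sin2\theta}{(a^2+b^2)^{1/q}},\qquad\Lambda_{22}=\frac{\cos2\theta-b^2\cos\omega}{(2b^2)^{1/q}}.$$

We run the flow *backward*, and denote the backward derivative by a prime. Set

$$X=Q_{-\omega/2}^\top w_1'Q_\theta=\begin{pmatrix}\cos\omega&\sin\omega\\\sin\omega&-\cos\omega\end{pmatrix}\begin{pmatrix}a\Lambda_{11}&a\Lambda_{12}\\b\Lambda_{12}&b\Lambda_{22}\end{pmatrix}.$$

Differentiating the singular value decomposition gives

$$a'=X_{11},\qquad b'=X_{22},\qquad\theta'=\frac{aX_{12}+bX_{21}}{a^2-b^2},\qquad\omega'=-2\,\frac{aX_{21}+bX_{12}}{a^2-b^2}.$$

**Behavior near a saddle** Fix a small $\omega_0>0$ with $\tan\omega_0<\eta$, and put $a_0=(\cos\omega_0)^{-1/2}<2$. At $(a,\omega,b,\theta)=(a_0,\omega_0,0,0)$ we have $\ell=\frac12$ and $\|c_1\|_{\rm op}=\tan\omega_0$. Below, constants may depend on $\omega_0$ and $q$.

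Let $\nu=1-2/q\in(0,1)$ and $z=|a-a_0|+|\omega-\omega_0|+\theta$. Work in a small neighborhood of this saddle, with $b,\theta>0$, in which $\ell>\frac14$, $a<2$ and $\|c_1\|_{\rm op}<\eta$. There,

$$\Lambda_{11}=O(z),\qquad\Lambda_{12}\asymp\theta+b,\qquad b\Lambda_{22}\asymp b^\nu.$$

Since $b=o(b^\nu)$, after shrinking the neighborhood we obtain

$$b'=\xi_1\theta-\xi_2b^\nu,\qquad\theta'\asymp\theta+b^\nu,\qquad|a'|+|\omega'|=O(z+b),$$

where the functions $\xi_1,\xi_2$ lie between positive constants.

**The long trajectory** For a large constant $B\ge1$, the backward flow cannot leave the region $0<b^\nu\le B\theta$ while it remains in this neighborhood. Indeed, on the boundary $b^\nu=B\theta$ we have $b'<0<\theta'$. Also, $b$ cannot reach zero, because $\theta$ increases and $b'>0$ whenever $b^\nu/\theta$ is small.

Inside the region, $z'\le Cz$ almost everywhere and $b^\nu\le Bz$. Start from $a=a_0$, $\omega=\omega_0$ and $\theta=b^\nu=\delta$. Then $z\le\delta e^{Ct}$, so for small enough $\delta$ the backward trajectory stays in the neighborhood for time $T$.

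Reversing time gives a solution of (2) on $[0,T]$ with $\ell>\frac14$. It has $K\succ0$ because $b>0$. The vector field is smooth where $K\succ0$, so these strict inequalities persist for all nearby initial weights, including those with $w_2\neq w_1^\top P$. □
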